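# A Hint of Hierarchy: The Exact Accuracy of Constant-Depth Inference on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Broadcasting on trees is a standard model of hierarchical data. Belief propagation infers the root from the leaves optimally, but it spends one layer on each level of the tree. Fixed-depth transformers and common state-space models are confined to the class $\mathsf{TC}^0$. *How accurately can a model in this class infer the root?* We give a formula. Discard the leaves, reveal each label of an infinite tree with probability $\eta$, and take the limit of the Bayes accuracy as $\eta\to0$. We call this number the *hint accuracy*. For every positive transition matrix, beating the hint accuracy by any constant is as hard as composing permutations, and is thus impossible in $\mathsf{TC}^0$ unless $\mathsf{TC}^0=\mathsf{NC}^1$. Conversely, $\mathsf{TC}^0$ circuits come arbitrarily close to the hint accuracy, except possibly at countably many noise levels. Neither result assumes anything about the Kesten–Stigum threshold or the number of fixed points of belief propagation.

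## 1 Introduction

Circuit complexity gives a precise sense in which fixed-depth sequence models are shallow. Log-precision transformers lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). Merrill, Petty & Sabharwal (2024) proved the same for S4 and Mamba by contrasting two kinds of recurrence. A linear recurrence unrolls into a sum of products, and it is shallow whenever those products are. A task that encodes the word problem of $S_5$ cannot be shallow unless $\mathsf{TC}^0=\mathsf{NC}^1$.

A separate literature asks when *statistical* inference needs depth (Mossel, 2016). Its main example is a Markov chain run down a $k$-ary tree, where the task is to guess the root from the leaves. Belief propagation (BP) is optimal, and a transformer can implement it with one layer per level (Garnier-Brun et al., 2024). Moitra, Mossel & Sandon (2020) posed the *inference problem* of matching BP's accuracy in constant depth. *What is the best accuracy that constant depth allows?*

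Earlier answers cover special cases. Let $\lambda$ be the second largest eigenvalue modulus of the chain. Above the Kesten–Stigum (KS) threshold $k\lambda^2=1$, counting leaf labels gives information about the root (Kesten & Stigum, 1966). Moitra et al. showed that counting followed by a few levels of BP is optimal for the binary symmetric chain when $k\lambda^2$ is large. Their argument needs BP to forget its initialization. That property is now known for this chain throughout the range above the threshold (Yu & Polyanskiy, 2022), and for some Potts chains (Gu & Polyanskiy, 2023).

Below the threshold, Moitra et al. constructed one 16-label chain for which beating a random guess is $\mathsf{NC}^1$-hard, and conjectured that this is general. Low-degree lower bounds support the conjecture (Koehler & Mossel, 2021; Huang & Mossel, 2025). None of these results determines the accuracy of shallow inference for a general chain above the threshold. There BP can have several informative fixed points, as in the "hybrid-hard" phases predicted by Ricci-Tersenghi, Semerjian & Zdeborová (2019).

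We determine that accuracy. It equals the accuracy of an unbounded observer who sees no leaves, but is told a vanishing fraction of the labels of an infinite tree (Theorem 3.2). The two halves of the proof use the two halves of Merrill et al.'s contrast.

We first show that doing better requires solving the $S_5$ word problem. We publish side information worth exactly as much as the hints. Conditioned on it, the root can encode a long product of permutations while each leaf depends on only a constant number of factors.

We then show that shallow circuits do as well as the hints. If a shallow estimator sits at an unstable fixed point of BP, an input-dependent *linear* recurrence along the tree extracts more information, and this recurrence unrolls into $\mathsf{TC}^0$. The best shallow estimator therefore reaches a fixed point that is not unstable. Vanishing hints cannot improve on such a fixed point at any higher noise level.

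## 2 Background

### 2.1 Broadcasting on Trees

Fix $k,q\ge2$ and a $q\times q$ stochastic matrix $M$ with smallest entry $\mu>0$. Its stationary distribution $\pi$ has entries at least $\mu$. The root $o$ of the infinite $k$-ary tree has label $X_o\sim\pi$. The children of a node labeled $x$ draw their labels independently from $M(x,\cdot)$.

An estimator sees the $n=k^\ell$ labels at depth $\ell$, called the *leaves*. Its *accuracy* is the probability that it outputs $X_o$. We write $a_{\rm Bayes}(M)$ for the limit of the optimal accuracy as $\ell\to\infty$.

To vary the noise level, we use the chains
$$M_\theta=\theta M+(1-\theta)\mathbf 1\pi^\top,\qquad 0<\theta\le1 .$$

### 2.2 Messages and Channels

Let $\Delta=\{h\in\mathbb R^q_{\ge0}:\pi\cdot h=1\}$. This simplex has vertices $\bar e_x=e_x/\pi(x)$, and $\|h\|_1\le1/\mu$ on it. The *message* of an observation $S$ of $X\sim\pi$ is $h=\mathbb E[\bar e_X\mid S]$, the posterior divided by the prior. The *channel* of $S$ is the law $Q$ of $h$. Given $X=x$, the message has law $h(x)Q(dh)$. We define the accuracy and the *energy* of a channel by
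$$\mathrm{acc}(Q)=\int\max_x\pi(x)h(x)\,dQ,\qquad \mathcal E(Q)=\int\|h\|^2\,dQ .$$
Channels form a compact set in the weak topology. The uninformative channel is the point mass $\delta_{\mathbf 1}$.

Write $Q\preceq Q'$ if $\int\phi\,dQ\le\int\phi\,dQ'$ for every continuous convex $\phi$. Observing more increases the channel in this order. By Strassen (1965), $Q\preceq Q'$ holds exactly when there is a coupling with $\mathbb E[h'\mid h]=h$. For any such coupling,
$$\mathbb E\|h'-h\|^2=\mathcal E(Q')-\mathcal E(Q).\tag{1}$$
If $Q\preceq Q'$, an observation with channel $Q$ can be *upgraded* to channel $Q'$ by an extra signal that depends only on $X$ and $h$. Given $X=x$, draw $h'$ from its conditional law in the coupling, reweighted by $h'(x)/h(x)$.

A *block* of depth $s$ consists of a node $w$ and its descendants down to the $K=k^s$ nodes at distance $s$. We number those nodes $1,\dots,K$ and define the multilinear map
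$$\mathcal B(h_1,\dots,h_K)(x)=\mathbb E\Big[\prod_jh_j(X_j)\ \Big|\ X_w=x\Big].$$
Suppose the $K$ nodes carry observations that are conditionally independent given their labels. Their messages then have joint density $\pi\cdot\mathcal B$ with respect to the product of their channels, and the resulting *BP message* of $w$ is $\mathcal B/(\pi\cdot\mathcal B)$.

Let $TQ$ be the channel of $w$ when each of its children has channel $Q$. The map $T$ is continuous. It is monotone because $\beta\mapsto(\pi\cdot\beta)\,\phi(\beta/(\pi\cdot\beta))$ is convex whenever $\phi$ is. Any two entries of $Mh$ have ratio at least $\mu$, so $TQ$ is supported on
$$\Delta^\circ=\{h\in\Delta:\ h(x)\ge\mu^k\text{ for all }x\}.$$
A *fixed point* is a channel with $TQ=Q$.

Since $M_\theta h=M(\theta h+(1-\theta)\mathbf 1)$, the corresponding map for $M_\theta$ is $TD_\theta$, where $D_\theta Q$ is the law of $\theta h+(1-\theta)\mathbf 1$. By convexity,
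$$D_\theta Q\ \preceq\ \theta Q+(1-\theta)\delta_{\mathbf 1}\ \preceq\ Q.\tag{2}$$

### 2.3 Shallow Models and Circuit Complexity

All circuit classes in this paper are non-uniform. $\mathsf{TC}^0$ consists of constant-depth, polynomial-size threshold circuits. $\mathsf{NC}^1$ consists of logarithmic-depth circuits of bounded fan-in. We use two facts:

1. Iterated addition and iterated multiplication of binary integers are in $\mathsf{TC}^0$ (Hesse, Allender & Barrington, 2002).
2. Deciding whether a word over $S_5$ multiplies to the identity is $\mathsf{NC}^1$-complete under constant-depth reductions (Barrington, 1989).

Let $a_{\rm TC}(M)$ be the supremum, over $\mathsf{TC}^0$ families of estimators, of the limit inferior of their accuracy as $\ell\to\infty$.

## 3 Inference from Hints

Reveal each label of the infinite tree independently with probability $\eta$. Call this observation $O_\eta$, and let $Q_\eta$ be its channel for the root. Side information of this kind was studied for block models by Kanade, Mossel & Schramm (2016).

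Let $\mathrm{Rev}_\eta Q$ be the mixture that equals the perfect channel with probability $\eta$ and $Q$ otherwise. By martingale convergence, $Q_\eta$ is the increasing limit of $(\mathrm{Rev}_\eta T)^t\delta_{\mathbf 1}$. Hence $Q_\eta=\mathrm{Rev}_\eta TQ_\eta$, and $Q_\eta$ increases with $\eta$.

**Definition 3.1 (Hint accuracy).** $a_{\rm hint}(M)=\lim_{\eta\downarrow0}\mathrm{acc}(Q_\eta)$.

**Theorem 3.2.** *Let $k\ge2$ and let $M$ have positive entries.*

*(a) If $a_{\rm TC}(M)>a_{\rm hint}(M)$, then $\mathsf{TC}^0=\mathsf{NC}^1$.*

*(b) Unconditionally, $a_{\rm TC}(M)\ge\sup_{\theta<1}a_{\rm hint}(M_\theta)$.*

The two bounds meet unless the hint accuracy jumps at the given noise level.

**Corollary 3.3.** *Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. Let $P$ be any stochastic matrix with a positive stationary distribution $\pi$. For all but countably many $\theta\in(0,1)$,*
$$a_{\rm TC}(P_\theta)=a_{\rm hint}(P_\theta).$$

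*Proof.* The matrix $P_\theta$ is positive, and $(P_\theta)_{\theta'}=P_{\theta\theta'}$. By (2), $a_{\rm hint}(P_\theta)$ is nondecreasing in $\theta$, so it is continuous outside a countable set. Apply Theorem 3.2 at a continuity point. ∎

For example, $P=I$ with uniform $\pi$ gives the ferromagnetic Potts chains for every $k$ and $q$.

## 4 Beating the Hint Accuracy Is $\mathsf{NC}^1$-Hard

We first encode $S_5$ in trees where no single child is correlated with its parent (§4.1). We then show that every positive broadcast tree becomes such a tree after suitable conditioning (§4.2).

### 4.1 Encoding $S_5$ in Blind Trees

**Definition 4.1 (Blind tree).** Let $K\ge2$ and $0<\alpha\le1/2$. A family $(B_x)_{x\in[q]}$ of distributions on $[q]^K$ is an *$\alpha$-blind kernel* if:

1. all $B_x$ are supported on one product set $L=L_1\times\dots\times L_K$ and give each point of $L$ mass at least $\alpha$;
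2. for each $j$, the $j$-th marginal of $B_x$ does not depend on $x$.

In an *$\alpha$-blind tree*, each node draws the labels of its $K$ children jointly from an $\alpha$-blind kernel. The kernel may vary from node to node.

Let $f$ be a $[q]$-valued function of an input $z$. A *simulation of $f$ over $r$ levels* is a random assignment of functions $f_v$ to the nodes at depth $r$ with the following property. For every fixed $z$, the tuple $(f_v(z))_v$ has exactly the law of the depth-$r$ labels given root label $f(z)$. Simulations compose, since we can continue independently below each $v$.

**Lemma 4.2 (Dropping a variable).** *Let $m=\lceil K(2q)^K/\alpha^2\rceil$ and $d\ge m$. In an $\alpha$-blind tree, every $f:\{0,1\}^d\to[q]$ has a simulation over $2^d+1$ levels in which each $f_v$ ignores at least one variable.*

*Proof.* **Making $f$ nearly constant.** Suppose $f$ equals $a$ outside a set $S$. Choose a uniformly random $S'\subseteq S$ of size $\lfloor\alpha|S|\rfloor$. Let $\alpha'=|S'|/|S|\le\alpha$, with $\alpha'=0$ if $S$ is empty.

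Draw $Y^0\sim B_a$ and use it as the tuple of child labels on all inputs outside $S\setminus S'$. For $z\in S\setminus S'$, draw the tuple from $(B_{f(z)}-\alpha'B_a)/(1-\alpha')$, which is a distribution by condition 1. Each input then has the correct law, and each child function is constant outside $S\setminus S'$.

The exceptional set never grows, and it shrinks while its size is at least $1/\alpha$. After $2^d$ levels we may therefore assume $|S|<1/\alpha$.

**An approximate simulation.** Let $u$ be uniform on $L$ and write $B_x=\alpha u+(1-\alpha)B'_x$. The distributions $B'_x$ again have common marginals. Independently draw $Y^0\sim B'_a$, tuples $Y^t\sim B'_{f(t)}$ for $t\in S$, and uniform indices $c_1,\dots,c_K\in[d]$.

On input $z$, child $j$ inspects the pair $\{z,z\oplus e_{c_j}\}$. If the pair misses $S$, the child outputs $Y^0_j$. Otherwise it outputs $Y^t_j$, where $t$ is the lexicographically first element of $S$ in the pair. Thus child $j$ ignores variable $c_j$.

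For fixed $z$, the probability that some $z\oplus e_{c_j}$ lies in $S$ is at most $K/(\alpha d)\le\alpha(2q)^{-K}$. Outside this event, the output has law $B'_{f(z)}$. Each single coordinate has the correct marginal in every case. So the output law is $B'_{f(z)}+E_z$, where the signed measure $E_z$ is supported on $L$, has zero marginals, and satisfies $|E_z|\le\alpha2^{-K}u$ pointwise.

**Cancelling the error.** Let $E'_z=-(1-\alpha)E_z/\alpha$. Then $u+2^KE'_z$ is a distribution on $L$ with uniform marginals. Write $z=(z',z'')$ with $z'\in\{0,1\}^K$. Draw a uniform $p\in\{0,1\}^K$. Then independently draw $W\sim u$ and, for each $z''$, a tuple $W^{z''}\sim u+2^KE'_{(p,z'')}$.

Child $j$ outputs $W^{z''}_j$ if $z'$ agrees with $p$ outside position $j$, and outputs $W_j$ otherwise. Thus it ignores variable $j$.

If $z'=p$, the output has law $u+2^KE'_z$. If $z'\neq p$, at most one child uses $W^{z''}$, so the output has law $u$. Averaging over $p$ gives $u+E'_z$.

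**Combining the two.** Use the approximate simulation with probability $1-\alpha$ and the cancelling one with probability $\alpha$. On input $z$, the law is
$$(1-\alpha)(B'_{f(z)}+E_z)+\alpha(u+E'_z)=B_{f(z)}.\qquad∎$$

Moitra et al. (2020) designed their chain so that a group product at the root splits into shorter products further down. Lemma 4.2 lets us arrange this in any blind tree.

**Proposition 4.3.** *There is $r=r(K,q,\alpha)$ with the following property. Let $N=2^j$ and $g:S_5\to[q]$. In any $\alpha$-blind tree of height at least $rj$, the function $w\mapsto g(w_1\cdots w_N)$ on $S_5^N$ has a simulation in which every leaf depends on at most $m$ letters of $w$.*

*Proof.* Say that a function has *scale $i$* if it depends only on the products of at most $m$ dyadic intervals of length $2^i$. The root function has scale $j$.

A function of scale $i\ge1$ is determined by the products of at most $2m$ intervals of length $2^{i-1}$. Encode each product in seven bits and extend the function arbitrarily to $\{0,1\}^{14m}$. After $13m$ applications of Lemma 4.2, every function depends on at most $m$ of these bits, so it has scale $i-1$. This takes at most $r=13m(2^{14m}+1)$ levels.

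Repeat until the scale is $0$. On any remaining level, draw $Y^x\sim B_x$ for each $x$ and output $Y^{f(w)}$. This introduces no dependence on new letters. ∎

### 4.2 Hints Make the Tree Blind

The first step is a form of the pinning argument of Montanari (2008).

**Lemma 4.4.** *For almost every $\eta\in(0,1)$, the sum of $I(X_o;X_v\mid O_\eta)$ over the nodes $v$ at depth $s$ tends to $0$ as $s\to\infty$.*

*Proof.* Let $O^t$ contain the hints at depth at most $t$, and let $O^t_{-v}$ omit the hint at $v$. The entropy $H(X_o\mid O^t)$ is multilinear in the reveal probabilities of the individual nodes. Therefore
$$-\frac{d}{d\eta}H(X_o\mid O^t)=\sum_{|v|\le t}I(X_o;X_v\mid O^t_{-v})\ \ge\ \sum_{|v|\le t}I(X_o;X_v\mid O^t).$$
Integrate over $\eta$ and let $t\to\infty$. Martingale convergence and Fatou's lemma give $\int_0^1\sum_vI(X_o;X_v\mid O_\eta)\,d\eta\le\log q$. So the series converges for almost every $\eta$. ∎

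Next we make these small correlations exactly zero, without giving away any more about the root.

**Lemma 4.5 (Blinding).** *For almost every $\eta$ there are $s$ and $\alpha$ with the following property. For every multiple $\ell$ of $s$, there is a randomized observation $J$ of the labels at depth at most $\ell$ such that:*

1. *the channel of $J$ for the root is exactly $Q_\eta$;*
2. *given $J$, the labels at depths $0,s,2s,\dots,\ell$ almost surely form an $\alpha$-blind tree of arity $K=k^s$.*

*Proof.* Take $\eta$ as in Lemma 4.4 and put $\delta=\eta\mu^{k+1}/2$. We build observations $J_w$ with channel $Q_\eta$ from the bottom up. At depth $\ell$, pass each label independently through the channel $Q_\eta$.

Consider a block with root $w$ and bottom labels $Y=(Y_1,\dots,Y_K)$. Let $E$ consist of the observations $J_1,\dots,J_K$ already built, together with hints at rate $\eta$ on the nodes strictly inside the block. The channel of $E$ for $X_w$ is $TQ_\eta$. In particular, each label has posterior probability at least $\mu^{k+1}$.

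The $J_j$ affect the labels of the block only through their messages. Hence
$$\sum_jI(X_w;Y_j\mid E)=\frac1{1-\eta}\sum_{|v|=s}I(X_o;X_v\mid O_\eta),\tag{3}$$
which tends to $0$ as $s\to\infty$.

**Flattening the marginals.** Fix a value of $E$ and a label $x$. Let $B_x$ be the law of $Y$ given $E$ and $X_w=x$. Put
$$d_j(y)=\Pr(Y_j=y\mid E)-\Pr(Y_j=y\mid E,X_w=x).$$
Each message $h_j$ is either a vertex of $\Delta$ or lies in $\Delta^\circ$. In the first case $Y_j$ is known and $d_j=0$. Call the other indices *free*.

Given $E$ and all labels above the bottom level of the block, the $Y_j$ are independent. If $j$ is free and its parent has label $x'$, its conditional law $\kappa_j(y)\propto M(x',y)h_j(y)$ has entries at least $\mu^{k+2}$. Put $u_j=d_j(Y_j)/\kappa_j(Y_j)$. These variables are conditionally independent with mean zero.

Let $\tau=\delta/2$. Call $E$ *good* if $\sum_j\|d_j\|_\infty^2\le\mu^{2k+4}\tau^2$ for every $x$. By (3) and the inequalities of Pinsker and Markov, we can fix $s$ so that $E$ is good with probability at least $1-\delta$.

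For good $E$, we use a complex Riesz product (cf. Salem & Zygmund, 1947):
$$\varphi=\tau\,\mathrm{Im}\prod_j\big(1+\mathrm i\,u_j/\tau\big).$$
Since $\sum_ju_j^2\le\tau^2$, we have $|\varphi|\le\tau\sqrt e\le\delta$. Conditioned on $E$ and $X_w=x$, expanding the product gives
$$\mathbb E\varphi=0,\qquad \mathbb E\big[\varphi\,\mathbf 1\{Y_j=y\}\big]=d_j(y).$$
Let $\tilde B_x$ be the law of $Y$ after reweighting by $1+\varphi$. Its marginals do not depend on $x$, and
$$(1-\delta)B_x\le\tilde B_x\le(1+\delta)B_x.$$
So $(\tilde B_x)$ is $\alpha$-blind with $\alpha=\mu^{(k+2)K}/2$. Here $L_j=[q]$ for free $j$, and $L_j$ is a singleton otherwise.

**Publishing a flag.** If $E$ is good, publish "keep" with probability $(1-\delta)\tilde B_{X_w}(Y)/B_{X_w}(Y)$, which is at most $1$. In all other cases publish "cut", together with $X_w$ and $Y$.

Given a good $E$, the probability of "keep" is $1-\delta$ for every value of $X_w$. So the flag is independent of $X_w$ given $E$, and $\Pr(\text{cut})\le2\delta$. After "keep", the kernel of the block is $\tilde B$. After "cut", it is a point mass, which is trivially blind.

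**Restoring the channel.** Let $R$ be the channel for $X_w$ of everything published so far. We claim that $R\preceq Q_\eta$. For a continuous convex $\phi$, the gain from revealing the label at message $h$ is
$$\psi(h)=\sum_x\pi(x)h(x)\phi(\bar e_x)-\phi(h).$$
This function is concave and nonnegative on $\Delta$. Every $h\in\Delta^\circ$ dominates $\mu^{k+1}h'$ entrywise, for every $h'\in\Delta$. Concavity then gives $\psi(h)\ge\mu^{k+1}\max\psi$. Taking $h$ to be the message of $E$,
$$\int\phi\,dR-\mathbb E\phi(h)\ \le\ 2\delta\max\psi\ \le\ \eta\,\mathbb E\psi(h)\ =\ \int\phi\,dQ_\eta-\mathbb E\phi(h).$$
This proves the claim. Upgrade $R$ to $Q_\eta$ as in §2.2. Let $J_w$ consist of $E$, the flag with any labels it reveals, and the upgrade signal.

**The conditional law.** Set $J=J_o$. Given the earlier signals, each signal depends on the labels of only one block. So, given $J$, the labels at block boundaries still form a Markov process on a tree.

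Signals outside $J_w$ depend on the subtree of $w$ only through $X_w$ and $J_w$. The upgrade signal depends on hidden labels only through $X_w$. Neither changes the kernel at $w$, which is therefore the blind kernel found above. ∎

### 4.3 The Reduction

*Proof of Theorem 3.2(a).* Suppose a $\mathsf{TC}^0$ family $(F_\ell)$ has accuracy at least $a_{\rm hint}(M)+\gamma$ for all large $\ell$. Choose $\eta$ as in Lemma 4.5 with $\mathrm{acc}(Q_\eta)\le a_{\rm hint}(M)+\gamma/2$. For a word length $N=2^j$, put $\ell=srj$, so that $n=N^{O(1)}$.

Given $J$, let $\nu_x$ be the law of the output of $F_\ell$ when $X_o=x$, for each $x$ of positive posterior probability. If these laws are all within total variation distance $\gamma/4$ of one of them, $\nu_a$, then the conditional accuracy is at most
$$\sum_x\Pr(X_o=x\mid J)\,\nu_a(x)+\frac\gamma4\ \le\ \max_x\Pr(X_o=x\mid J)+\frac\gamma4 .$$
The right side has expectation $\mathrm{acc}(Q_\eta)+\gamma/4$, so this cannot hold almost surely. We can therefore fix a value of $J$ that gives a blind tree, labels $a$ and $b$, and a set $H\subseteq[q]$ with $\nu_a(H)-\nu_b(H)>\gamma/4$.

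Apply Proposition 4.3, with $g$ sending the identity to $a$ and every other permutation to $b$. Run $F_\ell$ on the simulated leaves and test whether its output lies in $H$. This test accepts identity words with probability exactly $\nu_a(H)$, and all other words with probability exactly $\nu_b(H)$.

Take $O(N/\gamma^2)$ independent simulations and threshold the number that accept. By Hoeffding's inequality, each word is misclassified with probability less than $120^{-N}$. Some fixed choice of the simulations is thus correct on all words.

For that choice, each leaf is a fixed function of at most $m$ letters. The resulting circuit has constant depth and polynomial size. Other word lengths are handled by padding with the identity. So the $S_5$ word problem is in $\mathsf{TC}^0$. ∎

Combining this with the simulations of Merrill & Sabharwal (2023) and Merrill et al. (2024) gives:

**Corollary 4.6.** *Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$ and let $\gamma>0$. No fixed-depth log-precision transformer, and no such S4 or Mamba model in convolutional form, has accuracy at least $a_{\rm hint}(M)+\gamma$ at all large depths $\ell$.*

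## 5 The Hint Accuracy Can Be Reached in $\mathsf{TC}^0$

We attach a growth rate to each fixed point (§5.1). A linear recurrence escapes any fixed point whose rate exceeds one (§5.2). We then apply this to the best shallow estimator (§5.3).

### 5.1 Stability of Fixed Points

Take a block of depth $s$ whose bottom nodes have channel $Q$. For each bottom node $j$, define a number $z_j$ and a matrix $\Pi_j$ by
$$z_j=\pi\cdot\mathcal B(h_1,\dots,\mathbf 1,\dots,h_K),\qquad \Pi_jv=\mathcal B(h_1,\dots,v,\dots,h_K)/z_j,$$
where $\mathbf 1$ and $v$ occupy position $j$. Both depend only on the other messages $h_{-j}$.

Write $u\wedge v=uv^\top-vu^\top$. Let $\mathbb W$ be the space of antisymmetric $q\times q$ matrices, viewed as a Euclidean space under the Frobenius norm. A perturbation $g$ of the message $h_j$ is recorded by $h_j\wedge g$. Up to normalization, it travels to the top of the block through the linear map
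$$A_j:\mathbb W\to\mathbb W,\qquad A_j(u\wedge v)=\Pi_ju\wedge\Pi_jv.$$
For a fixed point $Q$, define
$$\chi_s=\sum_j\mathbb E\|A_j\|^2,\qquad\Lambda(Q)=\lim_{s\to\infty}\chi_s^{1/s}.$$
The limit exists by Lemma A.1. This is a version of the linear stability criterion of the cavity method. At the uninformative fixed point we have $\Pi_j=M^s$, and $\Lambda(\delta_{\mathbf 1})=k\lambda^2$ is the KS parameter.

**Lemma 5.1 (Stable fixed points absorb hints).** *If $Q$ is a fixed point, $0<\theta\le1$ and $\theta\Lambda(Q)<1$, then $a_{\rm hint}(M_\theta)\le\mathrm{acc}(Q)$.*

The proof is in Appendix B.

### 5.2 Escaping via Input-Dependent Linear Recurrences

The *innovation* of a node $v$ with message $h_v$ is $\xi_v=h_v\wedge\bar e_{X_v}$. It has mean zero given $h_v$. A statistic that correlates with it therefore carries information that $h_v$ lacks.

**Lemma 5.2 (Escape).** *Let $Q$ be a fixed point with $\Lambda(Q)>1$. There are an integer $b\ge1$, constants $\delta,\varepsilon,C>0$, a neighborhood $\mathcal N$ of $Q$, and an orthogonal projection $\Phi$ of $\mathbb W$ with the following property.*

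*Suppose every node $v$ observes the same function of the labels in its subtree, with message $h_v\in\Delta^\circ$ and channel in $\mathcal N$. Let $F_v$ list the messages of the nodes $v_1,v_2,\dots$ at distance $b$ below $v$, and let $\hat h_v$ be the BP message computed from $F_v$. Assume $\mathbb E\|h_v-\hat h_v\|^2\le\varepsilon$.*

*Then there are statistics $U^i_v\in\mathbb W$ such that $U_v^0$ is a function of $(X_v,h_v)$ of norm at most one,*
$$U^{i+1}_v=\sum_jW_{i,j}(F_v)\,U^i_{v_j}+c_i(F_v),\qquad\|W_{i,j}\|\le C,\quad\|c_i\|\le C^{i+1},\tag{4}$$
*and, for every $i\ge1$,*
$$\mathbb E\|U^i_v\|^2\le1,\qquad\mathbb E\langle\Phi\xi_v,U^i_v\rangle\ge\delta .$$

The proof is in Appendix C. Equation (4) is a state-space layer on a tree, with transition matrices supplied by an earlier estimator. Lim et al. (2024) similarly linearize around a previous estimate to parallelize recurrent networks. Here the recurrence must keep a constant signal over an unbounded number of levels, although the earlier estimator is only approximately consistent with BP.

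### 5.3 The Best Shallow Estimator

A *$(D,\ell)$-summary* of a node is a string of at most $D\ell$ bits. It must be computed by a threshold circuit of depth at most $D$ and size at most $2^{D\ell}$, from the labels at distances between $\ell$ and $D\ell$ below the node. Two summaries together form a summary, with a larger constant $D$. So do the summaries of all descendants within any fixed distance.

A summary of the root with channel $R$ gives a constant-depth estimator of size $2^{O(D\ell)}$ and accuracy at least $\mathrm{acc}(R)$. To see this, generate the labels below the leaves by placing a random function $[q]\to[q]$ on each edge. Each deeper label is then a function of one leaf. Compute the summary and look up the best guess in a table. Finally, fix the edge functions by averaging.

**Lemma 5.3 (Unrolling).** *In Lemma 5.2, suppose the observation of each node is a $(D,\ell)$-summary, and let $i=\lceil\ell/b\rceil$. Then some $(D',\ell)$-summary of $v$ approximates $U_v^i$ within $2^{-\ell}$, where $D'$ does not depend on $\ell$.*

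*Proof.* Unroll (4) into the convolutional form of Merrill et al. (2024). The result is a sum of $2^{O(\ell)}$ terms, one for each descendant at distance $0,b,\dots,ib$. Each term is a product of at most $i$ matrices, applied to an offset $c$ or to some $U^0$.

Every factor depends on $O(\ell)$ bits of summaries and at most one label at distance $ib\ge\ell$. So it can be read from a table of size $2^{O(\ell)}$. The bounds in (4) show that $O(\ell)$ bits of precision suffice, and that the result has $O(\ell)$ bits.

The matrices need not commute, but each product has only $O(\ell)=O(\log n)$ of them. Each entry of a product thus expands into $2^{O(\ell)}$ products of scalars. Iterated multiplication and addition are in $\mathsf{TC}^0$. ∎

*Proof of Theorem 3.2(b).* Let $a^-=\sup_{\theta<1}a_{\rm hint}(M_\theta)$, and suppose that $a_{\rm TC}(M)<a^--\gamma$ for some $\gamma>0$. Then there are depths $\ell_1<\ell_2<\cdots$ such that no circuit of depth at most $p$ and size at most $2^{p\ell_p}$ reaches accuracy $a^--\gamma$ at depth $\ell_p$. We take all limits in $p$ along a fixed nonprincipal ultrafilter.

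**A greatest achievable channel.** Consider sequences of $(D,\ell_p)$-summaries with $D$ independent of $p$. Let $\mathcal A$ be the closure of the set of their limiting channels. It is compact, and $T\mathcal A\subseteq\mathcal A$. Let $Q^*$ maximize the energy on $\mathcal A$.

Every $R\in\mathcal A$ satisfies $R\preceq Q^*$. Indeed, take summaries $S$ and $S'$ whose limiting channels approach $Q^*$ and $R$. The pair $(S,S')$ is at least as informative as $S'$. Its limiting energy is at most $\mathcal E(Q^*)$, so by (1) its message approaches that of $S$ in $L^2$. The claim follows in the limit.

In particular $TQ^*\preceq Q^*$, so the sequence $T^tQ^*$ decreases. It converges, because differences of continuous convex functions are dense in $C(\Delta)$. Its limit $Q\in\mathcal A$ is a fixed point.

**This fixed point has $\Lambda(Q)\le1$.** Suppose otherwise, and take $b,\delta,\varepsilon,\mathcal N,\Phi$ from Lemma 5.2, with $\mathcal N$ open. Fix $\kappa>0$ with $12\kappa\le\varepsilon$ and $(2/\mu)\sqrt{3\kappa}<\delta$. Choose a positive multiple $t$ of $b$ such that $T^tQ^*\in\mathcal N$ and $\mathcal E(T^tQ^*)\le\mathcal E(Q)+\kappa$. Since $Q^*$ is the greatest element of $\mathcal A$, we have:

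$(\ast)$ If the root observes the same summary of each node at depth $t$, then its limiting energy is at most $\mathcal E(Q)+\kappa$.

Choose summaries $S$ whose limiting channel $R$ is so close to $Q^*$ that $T^tR\in\mathcal N$, and that both $T^tR$ and $T^{t+b}R$ have energy above $\mathcal E(Q)-\kappa$. Let $h_v$ be the message of $v$ given the summaries $S$ at distance $t$ below it. Then $\hat h_v$ is its message given those at distance $t+b$.

Apply $(\ast)$ to the union of these two observations. By (1), for an ultrafilter-large set of $p$, both $h_o$ and $\hat h_o$ are within squared $L^2$ distance $3\kappa$ of the message of the union. Hence $\mathbb E\|h_o-\hat h_o\|^2\le\varepsilon$, and Lemma 5.2 applies.

Let $i=\lceil\ell_p/b\rceil$. For each node $u$ at depth $t$, let the root observe all summaries $S$ within distance $t$ below $u$, including that of $u$, together with the approximation to $U_u^i$ from Lemma 5.3. Let $h^+$ be the resulting message. By $(\ast)$ and (1), $\mathbb E\|h^+-h_o\|^2\le3\kappa$ for an ultrafilter-large set of $p$.

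This observation determines $h_o$. Through (4), it also determines $U=U_o^{i+t/b}$ up to an error of $o(1)$. Conditioning on it gives
$$\delta\le\mathbb E\langle\Phi\xi_o,U\rangle=\mathbb E\big\langle\Phi\big(h_o\wedge(h^+-h_o)\big),U\big\rangle+o(1)\le\frac2\mu\sqrt{3\kappa}+o(1).$$
This contradicts the choice of $\kappa$.

**Conclusion.** Since $\Lambda(Q)\le1$, Lemma 5.1 applies to every $\theta<1$ and gives $\mathrm{acc}(Q)\ge a^-$. Because $Q\in\mathcal A$, summaries with a fixed $D$ have accuracy above $a^--\gamma$ for infinitely many $p$. Converting them to estimators contradicts the choice of the depths $\ell_p$. ∎

### 5.4 Discussion

Corollary 3.3 answers the inference problem. Assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, and outside countably many noise levels, constant depth approaches the accuracy of BP exactly when $a_{\rm hint}=a_{\rm Bayes}$. The inequality $a_{\rm hint}\le a_{\rm Bayes}$ always holds, because $\lim_{\eta\downarrow0}Q_\eta$ is a fixed point and is thus dominated by $T^\ell$ applied to the perfect channel.

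Below the KS threshold, Lemma 5.1 with $Q=\delta_{\mathbf 1}$ and $\theta=1$ gives $a_{\rm hint}=\max_x\pi(x)$. For positive chains, the hardness conjectured by Moitra et al. is therefore the degenerate case of Theorem 3.2(a).

Above the threshold, the answer can lie strictly between guessing and BP. Let $M'$ be a binary symmetric chain above the threshold. Let $M''$ be a Potts chain on $q''$ labels that is reconstructible below it (Mossel, 2001). Hints on $M'\otimes M''$ at rate $\eta$ lie between independent hints on the two components at rates $\eta/2$ and $\sqrt\eta$. So $a_{\rm hint}(M'\otimes M'')=a_{\rm hint}(M')/q''$. This beats guessing, since counting the hints on a deep level works for $M'$ (Janson & Mossel, 2004). It is strictly less than the Bayes accuracy $a_{\rm Bayes}(M')\,a_{\rm Bayes}(M'')$.

## 6 Conclusion

We identified the best accuracy of constant-depth inference on trees with a quantity whose definition involves no computation. Information up to the hint accuracy can be collected by linear recurrences, which unroll into shallow circuits. Any further information would let a circuit compose permutations.

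Three questions remain. Our bounds do not meet at a noise level where the hint accuracy jumps. Chains with zero entries are covered only after some noise is added. Finally, the circuits of §5 are non-uniform and come from a compactness argument, so we have no explicit bound on the depth needed for a given error and no guarantee that training finds them.

## References

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

Garnier-Brun, J., Mézard, M., Moscato, E., and Saglietti, L. How transformers learn structured data: insights from hierarchical filtering. arXiv:2408.15138, 2024.

Gu, Y. and Polyanskiy, Y. Uniqueness of BP fixed point for the Potts model and applications to community detection. *COLT*, 2023.

Hesse, W., Allender, E., and Barrington, D. A. M. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.

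Huang, H. and Mossel, E. Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861, 2025.

Janson, S. and Mossel, E. Robust reconstruction on trees is determined by the second eigenvalue. *Annals of Probability*, 2004.

Kanade, V., Mossel, E., and Schramm, T. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 2016.

Kesten, H. and Stigum, B. P. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 1966.

Koehler, F. and Mossel, E. Reconstruction on trees and low-degree polynomials. arXiv:2109.06915, 2021.

Lim, Y. H., Zhu, Q., Selfridge, J., and Kasim, M. F. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.

Merrill, W., Petty, J., and Sabharwal, A. The illusion of state in state-space models. *ICML*, 2024.

Merrill, W. and Sabharwal, A. The parallelism tradeoff: limitations of log-precision transformers. *TACL*, 2023.

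Moitra, A., Mossel, E., and Sandon, C. Parallels between phase transitions and circuit complexity? *COLT*, 2020.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

Mossel, E. Reconstruction on trees: beating the second eigenvalue. *Annals of Applied Probability*, 2001.

Mossel, E. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.

Ricci-Tersenghi, F., Semerjian, G., and Zdeborová, L. Typology of phase transitions in Bayesian inference problems. *Physical Review E*, 2019.

Salem, R. and Zygmund, A. On lacunary trigonometric series. *PNAS*, 1947.

Strassen, V. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

Yu, Q. and Polyanskiy, Y. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv preprint, 2022.

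## A Linearized Belief Propagation

In Appendices A–C, $c$ and $C$ depend only on $M$ and $k$, while $C_s$ may also depend on $s$. We treat elements of $\mathbb W$ as column vectors. Inequalities between symmetric operators on $\mathbb W$ refer to the positive semidefinite (PSD) order.

Use the notation of §5.1 and put $Z_j=\pi\cdot\Pi_jh_j$. The row vector $\pi^\top\Pi_j$ is the law of $X_j$ given $h_{-j}$, so its entries lie in $[\mu,1]$. This has three consequences:

- The entries of $\Pi_j$ are at most $1/\mu$, and $Z_j\in[\mu,1/\mu]$. The BP message of the block is $\Pi_jh_j/Z_j$.
- The pair $(h_{-j},h_j)$ has density $Z_j$ with respect to the product of its marginals.
- The pair consisting of $h_{-j}$ and the whole subtree of $j$ has density at most $1/\mu$ with respect to the product of its marginals.

When the bottom nodes have channel $R$, define
$$\mathcal L_{R,s}(G)=\sum_j\mathbb E[A_jGA_j^\top],\qquad\chi_{R,s}=\sum_j\mathbb E\|A_j\|^2 .$$
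Both are continuous in $R$, and $\mathcal L_{R,s}$ preserves the PSD order. By symmetry, all $j$ contribute equally. We omit $R$ when it is the fixed point $Q$.

**Lemma A.1.** *Let $Q$ be a fixed point and let $\Sigma=\mathbb E[\xi\xi^\top]$ for an observation with channel $Q$. Then the limit $\Lambda(Q)$ exists, and*
$$\operatorname{tr}\mathcal L_s^t(\Sigma)\ge c\,\mu^{3t}\chi_{st}\qquad\text{for all }s,t\ge1 .$$

*Proof.* Split a path of length $s+t$ at depth $s$. Because $Q$ is a fixed point, the messages off the path at depth $s$ have channel $Q$. The matrix of the path is $\Pi'\Pi''/\zeta$, where $\Pi'$ and $\Pi''$ are distributed as the matrices of blocks of depths $s$ and $t$, and $\zeta=\pi\cdot\Pi'\Pi''\mathbf 1$.

The vector $\Pi''\mathbf 1$ is the message of the splitting node given the off-path observations below it. Hence $\zeta\ge\mu$, and $\zeta$ is the density of $(\Pi',\Pi'')$ with respect to the product of its marginals. Since $A$ is quadratic in $\Pi$, we obtain, for PSD $G$,
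$$\chi_{s+t}\le\mu^{-3}\chi_s\chi_t,\qquad\mathcal L_{s+t}(G)\le\mu^{-3}\mathcal L_s\mathcal L_t(G).$$
Fekete's lemma gives the existence of $\Lambda(Q)$. Iterating the second inequality gives $\mathcal L_s^t(\Sigma)\ge\mu^{3t}\mathcal L_{st}(\Sigma)$.

It remains to show that $\operatorname{tr}(A_j\Sigma A_j^\top)\ge c\|A_j\|^2$. Fix $h\in\Delta$ and let $a=\Pi_jh$, so that $\|a\|\ge\mu$. Let $p_y$ be the component of $\Pi_je_y$ orthogonal to $a$. Then $\|A_j(h\wedge e_y)\|=\sqrt2\,\|a\|\|p_y\|$. The columns of $\Pi_j$ are bounded, so $\|A_j(e_y\wedge e_{y'})\|\le C(\|p_y\|+\|p_{y'}\|)$. Therefore
$$\|A_j\|\le C\max_y\|A_j(h\wedge e_y)\| .$$
Finally, $Q$ is supported on $\Delta^\circ$, so
$$\operatorname{tr}(A_j\Sigma A_j^\top)=\int\sum_y\frac{h(y)}{\pi(y)}\|A_j(h\wedge e_y)\|^2\,dQ(h)\ge c\|A_j\|^2.\qquad∎$$

## B Stable Fixed Points Absorb Hints

This argument extends the contraction proof of Janson & Mossel (2004) from the uninformative fixed point to an arbitrary one.

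*Proof of Lemma 5.1.* Define
$$R_0=Q,\qquad R_{t+1}=T\big(\theta\,\mathrm{Rev}_\eta R_t+(1-\theta)Q\big).$$
By induction, $R_t\succeq Q$. By (2), also $R_t\succeq(TD_\theta\mathrm{Rev}_\eta)^t\delta_{\mathbf 1}$. The latter channels increase to the channel of the hints for $M_\theta$ with the root's own hint omitted. Omitting that hint costs at most $\eta$ in accuracy.

Let $x_t=\mathcal E(R_t)-\mathcal E(Q)$. By (1), $\mathrm{acc}(R_t)\le\mathrm{acc}(Q)+\sqrt{x_t}$. We will prove
$$x_{t+s}\le C\theta^s\chi_sx_t+C_s(x_t^2+\eta).\tag{5}$$
This suffices. Choose $s$ with $C\theta^s\chi_s\le1/4$. For small $\eta$, induction gives $x_t\le2C_s\eta$ for every multiple $t$ of $s$. Now let $t\to\infty$ and then $\eta\to0$.

To prove (5), unroll $s$ steps of the recursion. Dropping the reveals in these steps changes the energy by at most $C_s\eta$. Because $Q$ is a fixed point, giving a node channel $Q$ is equivalent to giving channel $Q$ to all its descendants at the bottom of the block. What remains is a mixture over a random set $I$ of bottom nodes, with $\Pr(j\in I)=\theta^s$. Nodes in $I$ have channel $R_t$, and the others have channel $Q$.

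Fix $I$ and write $x=x_t$. For $j\in I$, couple $h_j\sim Q$ with $h_j+g_j\sim R_t$, so that $\mathbb E[g_j\mid h_j]=0$ and $\mathbb E\|g_j\|^2=x$. For $j\notin I$, let $h_j\sim Q$ and $g_j=0$. Let $\mathbb E_0$ denote expectation when the pairs $(h_j,g_j)$ are independent.

Put $\beta=\mathcal B(h)$, $\beta'=\mathcal B(h+g)$, $z=\pi\cdot\beta$ and $z'=\pi\cdot\beta'$. The true joint law has density $z'$, and $(\beta\wedge\beta')\pi=z'\beta-z\beta'$. By (1), the energy gained at the top of the block is
$$\mathbb E_0\Big[z'\,\Big\|\frac{\beta'}{z'}-\frac\beta z\Big\|^2\Big]\le\mathbb E_0\,\frac{\|\beta\wedge\beta'\|^2}{z^2z'} .$$

Changing one message changes $z$ by a factor in $[\mu^2,\mu^{-2}]$. By uniform continuity, there is thus $\tau_s>0$ such that $z'\ge\mu^2z/2$ whenever at most one $\|g_j\|$ exceeds $\tau_s$. The complementary event has probability at most $C_sx^2$, and the integrand is at most $C_s$.

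By multilinearity,
$$\beta\wedge\beta'=\sum_{j\in I}z_j^2A_j(h_j\wedge g_j)+\rho,$$
where each term of $\rho$ involves at least two of the $g_j$. So $\mathbb E_0\|\rho\|^2\le C_sx^2$. Given all the $h_j$, the terms of the sum are independent and centered. Using $z=z_jZ_j\ge\mu z_j$, the gain is at most
$$Cx\sum_{j\in I}\mathbb E_0\big[z_j\|A_j\|^2\big]+C_sx^2=Cx\,\frac{|I|}{K}\chi_s+C_sx^2 .$$
The equality holds because $z_j$ is the density of $h_{-j}$. Averaging over $I$ proves (5). ∎

## C Escaping Unstable Fixed Points

Consider a message $h\in\Delta^\circ$ and a statistic $U\in\mathbb W$, both functions of a node's subtree. Define
$$\Gamma(h)=\mathbb E[\xi U^\top\mid h],\qquad G=\mathbb E\,\Gamma(h),\qquad\sigma=\mathbb E\|U\|^2 .$$
Call the pair $(h,U)$ *aligned* if $\Gamma(h)$ is almost surely symmetric and PSD.

**Lemma C.1 (One block).** *Suppose the bottom nodes of a depth-$s$ block carry copies $(h_j,U_j)$ of an aligned pair with channel $R$. Let $F=(h_1,\dots,h_K)$, let $\hat h$ be the BP message, and put*
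$$\hat U=\sum_jZ_jA_j\big(U_j-\mathbb E[U_j\mid F]\big).$$
*Then $(\hat h,\hat U)$ is aligned, and*
$$\hat G=\mathcal L_{R,s}(G),\qquad\hat\sigma\le\mu^{-3}\chi_{R,s}\,\sigma+C_s(\operatorname{tr}G)^2 .$$

*Proof.* Let $w$ be the root of the block and $\hat\xi=\hat h\wedge\bar e_{X_w}$. By Bayes' rule,
$$\Pr(X_w=x,\,X_j=y\mid F)=\pi(x)\,\Pi_j(x,y)\,h_j(y)/Z_j.$$
So every scalar function $u$ of the subtree of $j$ satisfies $\mathbb E[u\,\bar e_{X_w}\mid F]=\Pi_j\mathbb E[u\,\bar e_{X_j}\mid h_j]/Z_j$. Taking the wedge product with $\hat h=\Pi_jh_j/Z_j$ gives $\mathbb E[\hat\xi U_j^\top\mid F]=Z_j^{-2}A_j\Gamma(h_j)$. Since $\mathbb E[\hat\xi\mid F]=0$,
$$\mathbb E[\hat\xi\hat U^\top\mid F]=\sum_jZ_j^{-1}A_j\Gamma(h_j)A_j^\top .$$
This is PSD, so the new pair is aligned. When we take expectations, the density $Z_j$ cancels $Z_j^{-1}$, which gives $\hat G=\mathcal L_{R,s}(G)$.

Now expand $\mathbb E\|\hat U\|^2$. The $j$-th diagonal term is at most $\mu^{-2}\mathbb E[\|A_j\|^2\|U_j\|^2]\le\mu^{-3}\sigma\,\mathbb E\|A_j\|^2$.

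For $i\ne j$, the statistics $U_i$ and $U_j$ are independent given $F$, $X_i$ and $X_j$. Their conditional means are $m(X_i,h_i)$ and $m(X_j,h_j)$, where $m(y,h)=\mathbb E[U\mid X=y,h]$. The $(y,y')$ entry of $\xi$ satisfies
$$\mathbb E[\xi_{yy'}U\mid h]=h(y)h(y')\big(m(y',h)-m(y,h)\big).$$
As $h\in\Delta^\circ$ and $\Gamma(h)$ is PSD, the values of $m(\cdot,h)$ differ by at most $C\operatorname{tr}\Gamma(h)$. The centering term $\mathbb E[U_j\mid F]$ is an average of the values of $m(\cdot,h_j)$. So the $(i,j)$ term is at most
$$C\,\mathbb E[\operatorname{tr}\Gamma(h_i)\operatorname{tr}\Gamma(h_j)]\le C\mu^{-1}(\operatorname{tr}G)^2 .$$
Summing over $i\ne j$ completes the proof. ∎

*Proof of Lemma 5.2.* **Choosing a scale.** Write $\Lambda=\Lambda(Q)>1$. Since $\chi_s=\Lambda^{s+o(s)}$, we can fix $s$ with $16\mu^{-9}\chi_s\le\Lambda^{2s}$. Let $\mathcal L=\mathcal L_s$, acting on symmetric operators. Choose $r\in(\mu^3\Lambda^s/2,\ \mu^3\Lambda^s)$ that is not the modulus of an eigenvalue of $\mathcal L$. Then $2\mu^{-3}\chi_s\le r^2/2$.

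Let $P_+$ be the spectral projection of $\mathcal L$ for the eigenvalues of modulus greater than $r$. The set
$$\mathbb V=\{v\in\mathbb W:\operatorname{tr}\mathcal L^t(vv^\top)=O(r^t)\}$$
is a subspace, because $v\mapsto(\operatorname{tr}\mathcal L^t(vv^\top))^{1/2}$ is a seminorm. Let $\Phi$ be the orthogonal projection onto $\mathbb V^\perp$. For PSD $G$,
$$P_+G=0\iff\mathcal L^t(G)=O(r^t)\iff\operatorname{tr}\Phi G=0.\tag{6}$$
Lemma A.1 and (6) show that $\operatorname{tr}\Phi\Sigma>0$. By (6) and compactness, there is $\delta_0>0$ such that $\operatorname{tr}\Phi G\ge\delta_0$ for every PSD $G$ with trace one and $P_+G=G$.

Call $\mathbb E\langle\Phi\xi,U\rangle$ the *score* of $U$. Let $\Xi=2/\mu^2$, which bounds $\|\xi\|$.

**Aligning.** Suppose $U$ has second moment at most one and score at least $\delta'>0$. Take a polar decomposition $\Gamma(h)=P(h)O(h)$, with $P$ PSD and $O$ orthogonal. Then $(h,O(h)U)$ is aligned, has the same second moment, and has $G=\mathbb EP(h)$.

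We have $\operatorname{tr}G=\mathbb E\langle\xi,OU\rangle\le\Xi$. By Cauchy–Schwarz, $\delta'\le\mathbb E\operatorname{tr}(\Phi PO)\le(\operatorname{tr}\Phi G\cdot\operatorname{tr}G)^{1/2}$. So $G$ lies in the compact set
$$\mathcal G=\{G\text{ PSD}:\ \operatorname{tr}G\le\Xi,\ \ \operatorname{tr}\Phi G\ge\delta'^2/\Xi\}.$$

**Amplifying.** For $G\in\mathcal G$, let $G_t=\mathcal L^t(G)$. By (6), $P_+$ does not vanish on $\mathcal G$. Hence $\|P_+G_t\|/r^t\to\infty$ uniformly on $\mathcal G$. We also have
$$\|G_i-P_+G_i\|=O(r^i),\qquad\|P_+G_i\|=O(r^{i-t}\|P_+G_t\|)\quad(i\le t),$$
with constants independent of $\delta'$. So there is $C_1$, independent of $\delta'$, such that for some $t=t(\delta')$ and all $G\in\mathcal G$,
$$\operatorname{tr}G_t>r^t,\qquad\operatorname{tr}\Phi G_t>\tfrac{\delta_0}2\operatorname{tr}G_t,\qquad\operatorname{tr}G_i<C_1r^{i-t}\operatorname{tr}G_t\quad(i\le t).\tag{7}$$
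The middle inequality holds because every limit point of $G_t/\operatorname{tr}G_t$ is fixed by $P_+$.

Now apply Lemma C.1 to $t$ successive layers of blocks, starting from channel $R$ and using exact BP messages throughout. Step $i$ uses the operator of the channel $T^{is}R$ in place of $\mathcal L$. The inequalities (7) are strict, $\mathcal G$ is compact, and $t$ is fixed. So for $R$ in a neighborhood $\mathcal N$ of $Q$, they also hold for the operators $G_i$ actually produced, and each $\chi_{T^{is}R,s}$ is at most $2\chi_s$.

The second moments then satisfy $\sigma_{i+1}\le(r^2/2)\sigma_i+C_s(\operatorname{tr}G_i)^2$, with $\sigma_0\le1$. Summing the geometric series with (7) gives
$$\sigma_t\le C_2(\operatorname{tr}G_t)^2,\qquad C_2=1+2C_sC_1^2/r^2 .$$
Divide the final statistic by $\sqrt{C_2}\operatorname{tr}G_t$. It now has second moment at most one. Its score, relative to the BP message, is at least $2\delta$, where
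$$\delta=\delta_0/(4\sqrt{C_2}).$$
This $\delta$ does not depend on $\delta'$.

**Iterating.** Take $\delta'=\min\{\delta,\ \operatorname{tr}\Phi\Sigma/(2\Xi)\}$, $b=s\,t(\delta')$ and $\varepsilon=(\mu\delta/2)^2$. Let $U^0=\Phi\xi/\Xi$. After shrinking $\mathcal N$ if necessary, its score is at least $\delta'$.

Given $U^i$, align it and amplify it over $b$ levels to obtain $U^{i+1}$. Its score relative to $\hat h_v$ is at least $2\delta$. Replacing $\hat h_v$ by $h_v$ changes the innovation by at most $(2/\mu)\sqrt\varepsilon=\delta$ in $L^2$. So its score relative to $h_v$ is at least $\delta\ge\delta'$, and the induction continues.

Every operation above is affine in the statistics $U^i_{v_j}$, with coefficients determined by $F_v$. The linear coefficients are bounded independently of $i$: the alignments are orthogonal, the maps $Z_jA_j$ are bounded, and the final divisor exceeds $r^t$. Centering at most doubles the supremum norm. Thus the supremum norms of the statistics and offsets grow by at most a constant factor per step, which gives the bounds in (4). ∎
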